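# Cycle-Expansion-Based Deterministic Approximation of the Permanent of Doubly Stochastic Matrices with Small Entries and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For dense block-structured matrices, the discrepancy between the permanent and its Bethe- and Sinkhorn-type approximations is governed by weighted counts of single cycles. We show that counting graphs with several cycles determines the permanent of much sparser matrices, without any block structure. Consider a doubly stochastic $n\times n$ matrix whose second singular value is at most $1-\delta$ and whose entries are at most $c_0(\delta/\log(n/\varepsilon))^6$, where $c_0$ is an absolute constant. We give a deterministic algorithm that approximates its permanent within a factor $\mathrm e^{\pm\varepsilon}$ in time polynomial in $n/\varepsilon$ and the input length. In particular, the perfect matchings of regular bipartite spectral expanders of degree at least $C\log^6 n$ can be counted to a prescribed inverse-polynomial relative accuracy in deterministic polynomial time, with $C$ depending on the gap and the accuracy exponent. No assumption is made on short cycles. We also show that a constant spectral gap, without the entry bound, leaves the problem as hard as for arbitrary doubly stochastic matrices with entries bounded below by an inverse polynomial.

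## I. Introduction

A non-negative matrix $\mathbf A=(a_{i,j})$ of size $n\times n$ has the permanent
$$\operatorname{perm}(\mathbf A)\triangleq\sum_{\sigma\in\mathcal S_n}\prod_{i\in[n]}a_{i,\sigma(i)} .$$
A randomized polynomial-time approximation scheme for this quantity is known [1], but deterministic methods are far less accurate. A standard one is the Bethe permanent $\operatorname{perm}_{\mathrm B}(\mathbf A)$ [2], for which the ratio $\operatorname{perm}(\mathbf A)/\operatorname{perm}_{\mathrm B}(\mathbf A)$ lies between $1$ and $2^{n/2}$ [3], [4]. Whenever this ratio can be determined, so can the permanent.

Ng and Vontobel [5] and Wu and Vontobel [6] approached the ratio through double covers. For positive matrices with a fixed number of constant blocks, the asymptotics in [6] are expressed through numbers $\rho_i$, which are the squared non-trivial singular values of the Sinkhorn-scaled matrix. These numbers enter through weighted counts of single cycles. They also appear in McCullagh's formula [7] for dense doubly stochastic matrices,
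$$\operatorname{perm}(\mathbf A)\approx\frac{n!}{n^n}\prod_{i\ge2}(1-\rho_i)^{-1/2}.\tag{1}$$

This raises the question of how far cycle counts determine the permanent. When the scaled entries have order $1/n$, single cycles suffice. When each row has only polylogarithmically many nonzero entries, graphs with several cycles can no longer be neglected. The present paper gives an expansion over such graphs, bounds its remainder, and evaluates it in polynomial time.

Scaling rows and columns changes the permanent by a known factor, so we take $\mathbf A$ to be given in doubly stochastic form. Our main result, Theorem 6, is a deterministic polynomial-time algorithm that approximates $\operatorname{perm}(\mathbf A)$ within a factor $\mathrm e^{\pm\varepsilon}$ whenever
$$\sqrt{\rho_2}\le1-\delta\qquad\text{and}\qquad\max_{i,j}a_{i,j}\le c_0\left(\frac{\delta}{\log(n/\varepsilon)}\right)^{6}.\tag{2}$$
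The constant $c_0$ and the exponent of the running time are absolute. For constant $\delta$ and inverse-polynomial $\varepsilon$, condition (2) allows entries of order $\log^{-6}n$. It also allows an inverse-polynomial gap when the entries are correspondingly smaller.

Earlier deterministic results compare as follows.

- For arbitrary non-negative matrices, polynomial time gives the factors $(1+\varepsilon)^n$ [8] and $\exp(o(n))$ [9]. For constant-degree expanders, the factor $(1+\varepsilon)^n$ was obtained in [10].
- For dense matrices, a factor $\mathrm e^{\pm\varepsilon}$ was obtained in quasi-polynomial time by Barvinok [11] and in polynomial time by Yi [12]. The latter is the closest result to ours. It needs scaled entries of size $O(1/n)$, which for regular graphs means linear degree.
- Yin and Zhang [13] count *all* matchings of an arbitrary graph at a fixed activity in quasi-polynomial time. Perfect matchings correspond to infinite activity.

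Several ingredients of our proof have precedents. Alternating random walks were used for matchings in [14], and in expanders in [15]. Our recursion is in the spirit of Schwinger–Dyson equations for matrix integrals [16]. An expansion of the permanent of regular zero-one matrices over diagrams, ordered by their excess of edges over vertices, is derived from Gaussian integrals in [17]. Interpolation from the constant matrix is used in [11], and the spanning-tree device in Appendix D is due to Jaeger [18].

The remaining material is arranged as follows.

- Section II introduces minors, alternating walks, and diagrams.
- Section III states the expansion and derives the algorithm.
- Section IV checks that the first-order term gives (1) and examines the role of the entry bound.
- Section V lists limitations and open questions.
- The appendices contain the longer proofs.

**Notation.** Throughout, $n\ge2$, logarithms are natural, and $\mathbf J$ is the all-one matrix. The eigenvalues of $\mathbf A\mathbf A^{\mathsf T}$ are $1=\rho_1\ge\dots\ge\rho_n$. Constants in $O(\cdot)$ are absolute.

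## II. Background: Minors, Alternating Walks, and Diagrams

In this section, $\mathbf A$ is doubly stochastic, its entries are at most $\kappa$, and $\sqrt{\rho_2}\le\lambda\le1$. Note that $\kappa\ge1/n$.

### A. Minors

A list $X$ of rows and columns is *balanced* if it has equally many of each. For such a list, let $Z(X)$ be the permanent of $\mathbf A$ with these rows and columns deleted. We set $Z(X)\triangleq0$ if $X$ repeats a row or a column. Thus $Z(\emptyset)=\operatorname{perm}(\mathbf A)>0$.

For every column $c$, Laplace expansion gives
$$\sum_{y}a_{y,c}\,Z(X,c,y)=\Big(1-\sum_{\text{columns }c'\text{ in }X}[c=c']\Big)Z(X).\tag{3}$$
If $X$ has a repetition or contains $c$, both sides vanish.

The quantity that we will expand is
$$\gamma(\mathbf A)\triangleq\frac1n\sum_{y,c}\frac{Z(y,c)}{Z(\emptyset)}.$$

### B. Alternating walks

For a bijection $\sigma$ from rows to columns, define
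$$Q_\sigma(y,y')\triangleq a_{y',\sigma(y)}.$$
This is the transition matrix of the walk that follows $\sigma$ from a row to a column and then follows $\mathbf A$ back to a row. It is a permutation matrix times $\mathbf A^{\mathsf T}$. Hence it is doubly stochastic and has the same singular values as $\mathbf A$. For $t\ge1$ we have $Q_\sigma^t-\mathbf J/n=(Q_\sigma-\mathbf J/n)^t$, and so
$$Q_\sigma^t(y,y')\le\kappa,\qquad\big|Q_\sigma^t(y,y')-1/n\big|\le\lambda^t.\tag{4}$$
The essential point is that (4) holds for *every* $\sigma$. We therefore need no prior knowledge of what a typical perfect matching looks like.

### C. Diagrams

A *diagram* $H$ is a connected bipartite multigraph whose two sides are called row vertices and column vertices. A *labeling* $x$ assigns a row to each row vertex and a column to each column vertex. Labels may repeat. Define
$$a_H(x)\triangleq\prod_{(p,q)\in E(H)}a_{x_p,x_q},\qquad t(H)\triangleq\sum_xa_H(x),\qquad r(H)\triangleq|E(H)|-|V(H)|+1 .$$
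Here $r(H)$ is the number of independent cycles.

Deleting a leaf does not change $t(H)$, because $\mathbf A$ is doubly stochastic. Thus a tree has $t(H)=n$, and a diagram with a single cycle, of length $2h$, has $t(H)=\sum_i\rho_i^h$. Bounding the edges outside a spanning tree by $\kappa$ gives
$$t(H)\le n\,\kappa^{r(H)}.\tag{5}$$

For a balanced set $S\subseteq V(H)$ of *marked* vertices, define
$$\operatorname{val}(H,S)\triangleq\sum_xa_H(x)\,\frac{Z(x_S)}{Z(\emptyset)} .$$
In particular, $\operatorname{val}(H,\emptyset)=t(H)$.

## III. Matrices with Small Entries and a Spectral Gap

The expansion has two parameters, a walk length $L$ and an order $j$.

**Assumption 1.** Let $L$ and $j$ be positive integers, and put
$$N\triangleq2(j+1)(L+1),\qquad\Gamma\triangleq10(L+1)N^2 .$$
The matrix $\mathbf A$ is doubly stochastic, its entries are at most $\kappa$, and $\sqrt{\rho_2}\le\lambda$, where
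$$\lambda^L\le n^{-2},\qquad\Gamma\kappa\le1/3 .$$

We begin with an a priori bound on minors.

**Lemma 2.** Under Assumption 1, every balanced list $X$ with at most $N$ rows satisfies $Z(X)\le2Z(\emptyset)$. Consequently, if $|V(H)|\le N$, then $0\le\operatorname{val}(H,S)\le2n\kappa^{r(H)}$.

*Proof:* See Appendix A for the first claim. The second follows from it and (5). ∎

The next lemma removes two marks, at the price of diagrams with more cycles.

**Lemma 3.** Let Assumption 1 hold, and let $|V(H)|\le N-2L-1$. Let the marked set $S$ contain a row vertex $u$ and a column vertex $v$. Then
$$\operatorname{val}(H,S)=\operatorname{val}(H,S\setminus\{u,v\})+\sum_{(H',S')}\pm\operatorname{val}(H',S')+\mathrm{err},$$
where:

- $|\mathrm{err}|\le4n\lambda^L\,t(H)$;
- each $H'$ satisfies $|V(H')|\le|V(H)|+2L+1$ and $r(H')>r(H)$;
- at most $(5(L+1)N)^i$ terms have $r(H')=r(H)+i$.

The signed terms are constructed explicitly and do not depend on $\mathbf A$ or $n$.

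*Proof:* See Appendix B. ∎

Iterating Lemma 3 gives an expansion in which no minors remain.

**Proposition 4.** For all $L$ and $j$ there is a signed list $\mathcal D_{L,j}$ of diagrams with the following properties.

1. Each diagram has at most $N$ vertices and $r(H)<j$. At most $\Gamma^r$ members of the list have $r(H)=r$.
2. The list can be generated in time $\Gamma^jN^{O(1)}$.
3. Every matrix satisfying Assumption 1 obeys
$$\Big|\gamma(\mathbf A)-\sum_{H\in\mathcal D_{L,j}}\pm\,t(H)\Big|\le3n(\Gamma\kappa)^j+8n^2N\lambda^L .\tag{6}$$

*Proof:* See Appendix C. ∎

The order $j$ may have to grow with $n$, so summing over all labelings is too expensive. An additive approximation of $t(H)$, however, is available for every diagram.

**Lemma 5.** Given any doubly stochastic $\mathbf A$, any diagram $H$, and $\zeta\in(0,1)$, one can deterministically compute $t(H)$ within additive error $\zeta$. The number of arithmetic operations and comparisons is polynomial in $n$, $1/\zeta$, and the size of $H$. For rational $\mathbf A$, all numbers involved have polynomial bit length.

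*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 6.** Let $c_0\triangleq10^{-14}$. There is a deterministic algorithm that, given $\delta\in(0,1]$, $\varepsilon\in(0,1/2]$, and a doubly stochastic matrix $\mathbf A$ satisfying (2), returns $\log\operatorname{perm}(\mathbf A)$ within additive error $\varepsilon$. It uses $(n/\varepsilon)^{O(1)}$ arithmetic operations and comparisons. For rational input, its running time is polynomial in $n/\varepsilon$ and the input length.

*Proof:* We first choose the parameters. Let $\kappa$ be the largest entry of $\mathbf A$, and set
$$\lambda\triangleq1-\delta,\quad\ell\triangleq\log\frac n\varepsilon,\quad\eta\triangleq\frac\varepsilon n,\quad L\triangleq\Big\lceil\frac{8\ell}{\delta}\Big\rceil,\quad j\triangleq\Big\lceil\frac{30\,\ell}{\log(1/\kappa)}\Big\rceil .$$
Then $\lambda^L\le\eta^8$. Since $\ell>1$, we have $\kappa\le c_0$, and hence $j\le L$. By (2),
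$$\Gamma\le40(L+1)^5\le4\cdot10^6(\ell/\delta)^5\le\kappa^{-5/6}.$$
Therefore $\Gamma\kappa\le\kappa^{1/6}\le1/3$, and
$$(\Gamma\kappa)^j\le\eta^5,\qquad N\le n,\qquad\Gamma^j\le\kappa^{-j}\le\eta^{-31}.$$

For $z\in[0,1]$, let $\mathbf A_z\triangleq z\mathbf A+(1-z)\mathbf J/n$. Each $\mathbf A_z$ satisfies Assumption 1 with the same parameters. The right-hand side of (6) is at most $11\eta^4$, and the list has at most $\eta^{-31}$ members. Applying Lemma 5 with $\zeta=\eta^{35}$, we obtain $\gamma(\mathbf A_z)$ within $12\eta^4$ in polynomial time.

Let $f(z)\triangleq\log\operatorname{perm}(\mathbf A_z)$, so that $f(0)=\log(n!/n^n)$. Writing $Z_z$ for the minors of $\mathbf A_z$, we have
$$f'(z)=\sum_{y,c}\Big(a_{y,c}-\frac1n\Big)\frac{Z_z(y,c)}{Z_z(\emptyset)} .$$
Since $z(\mathbf A-\mathbf J/n)=\mathbf A_z-\mathbf J/n$, identity (3) gives
$$zf'(z)=n-\gamma(\mathbf A_z).\tag{7}$$
The absolute values of the entries of $\mathbf A-\mathbf J/n$ sum to at most $2n$. Lemma 2 therefore yields
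$$|f'|\le4n,\qquad|f''|\le2(2n)^2+(4n)^2=24n^2 .$$

With $R\triangleq\lceil100n^2/\varepsilon\rceil$, the right-endpoint Riemann sum of $f'$ satisfies
$$\Big|f(1)-f(0)-\sum_{i=1}^{R}\frac{n-\gamma(\mathbf A_{i/R})}{i}\Big|\le\frac\varepsilon4 .$$
Because $n\ge1/\kappa\ge10^{14}$, we have $R\le\eta^{-3}$. Substituting the computed values of $\gamma$ changes the sum by at most $12\eta^4(1+\log R)\le48\eta^3\le\varepsilon/4$. Computing $f(0)$ within $\varepsilon/2$ completes the algorithm. ∎

**Corollary 7.** Fix $\delta\in(0,1]$ and $b\ge1$. There is a constant $C=C(\delta,b)$ such that the following quantities can be computed within a factor $\exp(\pm n^{-b})$ in deterministic polynomial time.

1. The number of perfect matchings of any simple $d$-regular bipartite graph on $2n$ vertices with $d\ge C\log^6n$ whose biadjacency matrix has second singular value at most $(1-\delta)d$.
2. The ratio $\operatorname{perm}(\mathbf A)/\operatorname{perm}_{\mathrm B}(\mathbf A)$ for any rational doubly stochastic $\mathbf A$ with $\sqrt{\rho_2}\le1-\delta$ and entries at most $1/(C\log^6n)$.

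*Proof:* For the first claim, apply Theorem 6 to the biadjacency matrix divided by $d$. For the second, also use that $\log\operatorname{perm}_{\mathrm B}(\mathbf A)$ can be computed to inverse-polynomial additive accuracy in polynomial time by convex optimization [2], [19]. ∎

## IV. The First-Order Term and the Entry Bound

As a check on the signs and multiplicities in Proposition 4, we evaluate the case $j=2$. It reproduces the determinant in (1).

**Corollary 8.** There is an absolute constant $c>0$ with the following property. Let $\mathbf A$ be doubly stochastic with $\sqrt{\rho_2}\le1-\delta$ and largest entry $\kappa\le c(\delta/\log n)^3$. Then
$$\log\operatorname{perm}(\mathbf A)=\log\frac{n!}{n^n}-\frac12\sum_{i\ge2}\log(1-\rho_i)+O\big(n\kappa^2\delta^{-6}\log^7n\big).$$

*Proof:* See Appendix E. ∎

The Sinkhorn scalings of the block matrices in [6] have $n\kappa$ bounded and $\delta$ bounded below, so the error tends to zero for them. For polylogarithmic degree this error bound is nearly linear in $n$, and Theorem 6 relies on the higher orders.

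Our last result shows that a spectral gap alone does not simplify the problem.

**Proposition 9.** Suppose that $\log\operatorname{perm}(\mathbf A)$ can be approximated within $\varepsilon$, deterministically and in time polynomial in $1/\varepsilon$ and the input length, for all rational doubly stochastic $\mathbf A$ with $\sqrt{\rho_2}\le7/8$. Then the same is possible for all rational doubly stochastic matrices with entries at least $w>0$, in time that is also polynomial in $1/w$.

*Proof:* See Appendix F. ∎

We know of no such algorithm for general inverse-polynomial $w$.

## V. Conclusion and Outlook

Under (2), the permanent is determined within a factor $\mathrm e^{\pm\varepsilon}$ by polynomially many weighted graph counts, each of which can be approximated in polynomial time. The single-cycle counts used in [6] form the first order of this expansion.

The result has three limitations. It does not cover bounded degree. For a given matrix, (2) restricts how small $\varepsilon$ may be, so the algorithm is not a fully polynomial approximation scheme in the strict sense. Finally, the constants and the exponent are far too large for practical use.

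It would be interesting to expand around the Bethe fixed point instead of the Sinkhorn scaling. This might absorb the diagrams with parallel edges and weaken the entry bound. Another open question is whether the degree-$M$ Bethe permanents admit a similar algorithm.

## Appendix A: Proof of Lemma 2

Let $X$ be a balanced list without repetitions and with $k<N$ rows. Let $u$ be a row and $v$ a column outside $X$. We compare $Z(X,u,v)$ with $Z(X)$ by reading one sum in two ways.

Put $t\triangleq2L$. Consider the paths
$$P=(u=y_0,\ c_1,\ y_1,\ \dots,\ c_t,\ y_t,\ v)$$
that alternate between distinct rows and distinct columns outside $X$. Let $a(P)$ be the product of the entries on the $2t+1$ edges of $P$, and define
$$\Sigma\triangleq\sum_Pa(P)\,Z(X,P).$$

*Upper bound.* Add the odd-numbered edges of $P$ to a matching counted by $Z(X,P)$. The result is a matching counted by $Z(X)$, which we extend arbitrarily to a bijection $\sigma$. The even-numbered edges contribute $\prod_iQ_\sigma(y_{i-1},y_i)$, and $y_t=\sigma^{-1}(v)$. By (4) and $\lambda^t\le n^{-2}\le\kappa/n$,
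$$\Sigma\le Z(X)\,\frac{1+\kappa}{n}.$$

*Lower bound.* Now add the even-numbered edges instead. The result is a matching counted by $Z(X,u,v)$. Extend it to a bijection $\sigma$ with $\sigma(u)=v$, and write $Q=Q_\sigma$. The odd-numbered edges contribute the $Q$-weight of the closed walk
$$u\to y_t\to\dots\to y_1\to u .$$
For a fixed matching, the walks that arise are exactly the closed walks of length $t+1$ at $u$ whose interior rows are distinct and avoid $u$ and $X$.

All closed walks of length $t+1$ at $u$ have total weight at least $(1-\kappa)/n$. We subtract two kinds of bad walks.

- The walks that visit a given row $y$ at a given interior time $s$ have weight $Q^s(u,y)\,Q^{t+1-s}(y,u)$. One of the two exponents is at least $L$, so this is at most $2\kappa/n$. There are at most $2LN$ forbidden pairs $(y,s)$.
- The walks that are at the same row at two given interior times, $h$ steps apart, have weight at most $\max_yQ^h(y,y)\cdot Q^{t+1-h}(u,u)$. For the same reason, this is at most $2\kappa/n$. There are at most $2L^2$ pairs of times.

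Since $L\le N$, it follows that
$$\Sigma\ge Z(X,u,v)\,\frac{1-9LN\kappa}{n}.$$

Assumption 1 gives $LN^2\kappa\le1/30$. The two bounds therefore imply $Z(X,u,v)\le(1+20LN\kappa)\,Z(X)$. Applying this at most $N$ times gives a total factor of at most $\mathrm e^{2/3}<2$. ∎

## Appendix B: Proof of Lemma 3

### A. Strategy

Put $S^-\triangleq S\setminus\{u\}$ and $S^\circ\triangleq S\setminus\{u,v\}$. We consider two pairs $(K,y)$, each consisting of a diagram and a row vertex:

1. $K=H$ and $y=u$;
2. $K$ is $H$ with a new row vertex $y$, attached by one edge to $v$.

For both pairs, $t(K)=t(H)$.

For the first pair, $\operatorname{val}(K,S^-\cup\{y\})=\operatorname{val}(H,S)$. For the second pair, (3) gives
$$\operatorname{val}(K,S^-\cup\{y\})=\operatorname{val}(H,S^\circ)-\sum_{\text{column vertices }c\in S^\circ}\operatorname{val}(H_{v=c},S^\circ).\tag{8}$$
Here $H_{v=c}$ is obtained by identifying $v$ with $c$, so $r(H_{v=c})=r(H)+1$.

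For each pair, we move the deleted row away from the label of $y$ along an alternating path, until its position is almost uniform. Both values then turn out to equal
$$\Phi\triangleq\sum_xa_H(x)\,\frac1n\sum_{\text{rows }w}\frac{Z(x_{S^-},w)}{Z(\emptyset)},$$
up to diagrams with more cycles and a small error. Subtracting the two identities eliminates $\Phi$.

### B. Growing a path

Let $K_i$ be $K$ with a pendant path $y=y_0,c_0,y_1,\dots,c_{i-1},y_i$. Let $S_i$ consist of $S^-$ and all vertices of this path.

In $\operatorname{val}(K_{i+1},S_{i+1})$, sum over the label of $y_{i+1}$ using (3). Then sum over the label of $c_i$, using that the row sums of $\mathbf A$ are one. This gives the exact identity
$$\operatorname{val}(K_i,S_i)=\operatorname{val}(K_{i+1},S_{i+1})+\sum_{\text{column vertices }c\in S_i}\operatorname{val}(K_i+y_ic,\,S_i),\tag{9}$$
where $K_i+y_ic$ has one additional edge.

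Summing (9) over $0\le i<L$ expresses $\operatorname{val}(K_0,S_0)$ as $\operatorname{val}(K_L,S_L)$ plus at most $LN$ terms. Each of these terms has $r(H)+1$ independent cycles.

### C. Comparing paths with all walks

Fix a bijection $\pi$ from the row vertices of $S^\circ$ to its column vertices. Consider triples $(x,w,M)$ in which $x$ is a labeling of $K$, $w$ is a row, the list $(x_{S^-},w)$ has no repetitions, and $M$ is a matching counted by $Z(x_{S^-},w)$. Write $a(M)$ for the weight of $M$. Extend $M$ to a bijection $\sigma$ by
$$\sigma(w)=x_v,\qquad\sigma(x_s)=x_{\pi(s)}\quad\text{for row vertices }s\in S^\circ .$$
Define
$$\Omega\triangleq\frac1{Z(\emptyset)}\sum_{(x,w,M)}a_K(x)\,a(M)\,Q_\sigma^L(x_y,w).$$
Replacing $Q_\sigma^L(x_y,w)$ by $1/n$ turns $\Omega$ into $\Phi$ for both pairs $(K,y)$. Hence (4) and Lemma 2 give
$$|\Omega-\Phi|\le2n\lambda^L\,t(H).\tag{10}$$

Next, expand $Q_\sigma^L(x_y,w)$ over the walks $z_0=x_y,z_1,\dots,z_L=w$. The *pattern* of a walk records which of the $z_i$ equal one another, and which equal the label of a row vertex of $S^\circ$.

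Formally, a pattern is a partition of the union of $\{0,\dots,L\}$ and the row vertices of $S^\circ$, in which no block contains two vertices of $S^\circ$. A block is *free* if it contains no vertex of $S^\circ$. The block of $L$ is required to be free.

Given a pattern $\mathcal P$, we build a marked diagram $(K_{\mathcal P},S_{\mathcal P})$ from $K$ as follows.

1. Represent each block by a row vertex. A block containing $s\in S^\circ$ is represented by $s$, and the block of $0$ is represented by $y$. If both rules apply, identify $y$ with $s$. Every other block gets a new vertex. Let $Y_i$ represent the block of $i$.
2. Set $\pi(Y_L)\triangleq v$. For the vertex $Y$ of every other free block, create a column vertex $\pi(Y)$ and join it to $Y$.
3. For $0\le i<L$, add an edge between $Y_{i+1}$ and $\pi(Y_i)$.
4. Mark $S^-$, all $Y_i$, and all new column vertices.

The resulting graph is connected, and its marked set is balanced.

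The walks with pattern $\mathcal P$ contribute exactly $\operatorname{val}(K_{\mathcal P},S_{\mathcal P})$ to $\Omega$. Indeed, the edges in step 2 carry the weights of the distinct edges of $M$ used by the walk, and the edges in step 3 carry its transition weights. Summing over the rest of $M$ gives $Z(x_{S_{\mathcal P}})$. This factor vanishes when marked labels repeat, which enforces precisely the required distinctness conditions.

Suppose that $\mathcal P$ has $b$ free blocks. Compared with $K$, the diagram $K_{\mathcal P}$ has $2b-2$ more vertices and $L+b-1$ more edges. Therefore
$$r(K_{\mathcal P})=r(H)+i,\qquad i\triangleq L+1-b .$$
The only pattern with $i=0$ consists of singletons, and it gives $(K_L,S_L)$.

In general, scan the times $0,\dots,L$ in order. Exactly $i$ of them do not open a new free block, and each of these joins one of at most $N$ existing blocks. Hence at most $((L+1)N)^i$ patterns have a given value of $i$.

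### D. Combining the identities

Equations (9) and (10) give, for each of the two pairs,
$$\operatorname{val}(K,S^-\cup\{y\})=\Phi+\sum_{i=0}^{L-1}\sum_{c}\operatorname{val}(K_i+y_ic,S_i)-\sum_{\mathcal P}\operatorname{val}(K_{\mathcal P},S_{\mathcal P})+\mathrm{err}.\tag{11}$$
Here $c$ ranges over the column vertices of $S_i$, the last sum omits the singleton pattern, and $|\mathrm{err}|\le2n\lambda^Lt(H)$.

Subtract the second instance of (11) from the first, and use (8). This gives the claimed identity and error bound. Every new diagram has at most $|V(H)|+2L+1$ vertices. The number of terms with one more cycle is at most
$$N+2LN+2(L+1)N\le5(L+1)N .$$
The number with $i\ge2$ more cycles is at most $2((L+1)N)^i$. ∎

## Appendix C: Proof of Proposition 4

Let $|V(H)|\le N-2L-1$. Apply Lemma 3 repeatedly, choosing $u$ and $v$ by a fixed rule, until $H$ has no marks left. This takes at most $N$ steps and yields
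$$\operatorname{val}(H,S)=t(H)+\sum\pm\operatorname{val}(H',S')+\mathrm{err},\qquad|\mathrm{err}|\le4n^2N\lambda^L\kappa^{r(H)}.\tag{12}$$
Call the terms $(H',S')$ the *children* of $(H,S)$. At most $N(5(L+1)N)^i\le(\Gamma/2)^i$ children have $i$ more cycles than $H$.

We now build a rooted tree of marked diagrams. Its root $H_0$ is a path with $2L+1$ edges whose two ends are marked. The entries of $(\mathbf A\mathbf A^{\mathsf T})^L\mathbf A$ are within $\lambda^L$ of $1/n$, so Lemma 2 shows that the value of the root is within $2n^2\lambda^L$ of $\gamma(\mathbf A)$.

Expand by (12) every node with $r(H)<j$. Such a node has depth at most $j-1$, and hence at most $j(2L+2)$ vertices. Thus (12) applies to it, and every node has at most $N$ vertices.

Along the path from the root to a node with $r\ge1$ cycles, the increments of the number of cycles form a composition of $r$. There are $2^{r-1}$ compositions. Hence at most $2^{r-1}(\Gamma/2)^r\le\Gamma^r$ nodes have $r$ cycles.

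Let $\mathcal D_{L,j}$ consist of the diagrams of the expanded nodes, with their accumulated signs. To generate this list, only children with fewer than $j$ cycles have to be constructed. The description in Appendix B does this with $N^{O(1)}$ work per node. This proves the first two claims.

The value of the root differs from $\sum_{H\in\mathcal D_{L,j}}\pm t(H)$ for two reasons.

- By Lemma 2, the unexpanded nodes contribute at most $2n\sum_{r\ge j}(\Gamma\kappa)^r\le3n(\Gamma\kappa)^j$.
- The errors in (12) contribute at most $4n^2N\lambda^L\sum_{r\ge0}(\Gamma\kappa)^r\le6n^2N\lambda^L$.

Adding the error at the root gives (6). ∎

## Appendix D: Proof of Lemma 5

We work with *networks*. A network is a connected multigraph, with loops allowed, in which each edge $e=(p,q)$ carries a non-negative $n\times n$ matrix $M_e$ with row and column sums at most one. Its value is the sum of $\prod_eM_e(x_p,x_q)$ over all labelings. A diagram is a network with value $t(H)$.

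We repeatedly use the following fact, which is proved by summing along a spanning forest.

> (F) Suppose that some labels are fixed and that every vertex is connected to a vertex with a fixed label. Then the sum of the weights over the remaining labels is at most one.

### A. Finding a well-connected piece

Choose an inclusion-minimal nonempty vertex set $W$ that is left by at most two edges. Such a set exists, since no edge leaves the whole vertex set. By minimality it induces a connected subgraph. It can therefore be found by examining the components that arise when at most two edges are deleted.

Let $p,q\in W$ be the inner ends of the leaving edges. If only one edge leaves, take $p=q$ to be its inner end. If none leaves, take any $p=q$.

Add an auxiliary edge $pq$ to the subgraph induced by $W$. The result is a single vertex or is 3-edge-connected. To see this, split $W$ into two nonempty parts. By minimality, at least three edges of the network leave each part.

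- If $p$ and $q$ lie in the same part, all edges leaving the other part stay inside $W$.
- Otherwise, at least two edges join the parts, and the auxiliary edge is a third.

The theorem of Nash-Williams and Tutte [20] implies that a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. As in [18], we apply it with $k=3$ after doubling every edge. This gives three spanning trees such that no edge lies in all three.

### B. Only heavy labelings matter

For a labeling $x$ of $W$, let $\omega(x)$ be the product of the entries on the edges inside $W$. Let $\omega_i(x)$ be the product over the $i$-th tree, with the auxiliary edge omitted.

All entries are at most one, so $\omega^2\le\omega_1\omega_2\omega_3$. By (F), $\sum_x\omega_i(x)\le n^2$. The arithmetic-geometric mean inequality now gives $\sum_x\omega(x)^{2/3}\le n^2$. For every $\theta\in(0,1)$, it follows that
$$\sum_{x:\ \omega(x)<\theta}\omega(x)\le n^2\theta^{1/3}.\tag{13}$$

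The labelings with $\omega(x)\ge\theta$ can be listed efficiently. Label the vertices one at a time along a spanning tree of the subgraph induced by $W$. Discard a partial labeling as soon as its product over the tree edges falls below $\theta$. By (F), at most $n/\theta$ partial labelings survive each stage.

### C. Eliminating the piece

Let $\widetilde M(\alpha,\beta)$ be the total weight of the listed labelings with $x_p=\alpha$ and $x_q=\beta$. By (F), its row and column sums are at most one. Transposing matrices where necessary, we proceed as follows.

- If two edges $e$ and $e'$ leave $W$, delete $W$ and join their outer ends by an edge carrying $M_e\widetilde MM_{e'}$.
- If one edge $e$ leaves $W$, delete $W$ and put a loop at the outer end of $e$. The loop carries the diagonal matrix of the row sums of $M_e\widetilde M$.
- If no edge leaves $W$, output the sum of the entries of $\widetilde M$.

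In the first two cases we obtain a network with fewer vertices, and we repeat. By (13) and (F), each step changes the value by at most $n^2\theta^{1/3}$. There are at most $|V(H)|$ steps, so $\theta\triangleq\big(\zeta/(n^2|V(H)|)\big)^3$ gives the required accuracy in polynomial time.

Every computed weight is at most $n$ and is a sum of monomials of degree at most $|E(H)|$ in the entries of $\mathbf A$. This bounds the bit lengths. ∎

## Appendix E: Proof of Corollary 8

Take $j=2$, $\lambda=1-\delta$, and $L=\lceil5\delta^{-1}\log n\rceil$. Then $\Gamma=360(L+1)^3$, and Assumption 1 holds if $c$ is small enough. Write $\tau_h\triangleq1+\sum_{i\ge2}\rho_i^h$ for the value of a cycle of length $2h$.

The list $\mathcal D_{L,2}$ consists of the root, which has $t(H_0)=n$, and its children with one cycle. Here $S^\circ=\emptyset$, so all these children come from (11).

The terms of (11) with $c\ne v$ contribute $\sum_{i<L}\sum_{h=1}^{i}\tau_h$. They cancel against the patterns whose only coincidence is $z_s=z_{s'}$ with $s<s'<L$, each of which has value $\tau_{s'-s}$.

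There remain the terms with $c=v$ and the $L$ patterns whose only coincidence is $z_s=z_L$. For the first pair $(K,y)$, their values are $\tau_{L+i+1}$ and $\tau_{2L}$, respectively. For the second pair, they are $\tau_{i+1}$ and $\tau_L$. Hence
$$\sum_{H\in\mathcal D_{L,2}}\pm t(H)=n+\sum_{h=1}^{L}(\tau_{L+h}-\tau_{2L})-\sum_{h=1}^{L}(\tau_h-\tau_L)=n-\sum_{i\ge2}\frac{\rho_i}{1-\rho_i}+O(nL\lambda^{2L}).$$

Apply this to $\mathbf A_z$, for which $\rho_i$ becomes $z^2\rho_i$ when $i\ge2$. By (6), (7), and $\kappa\ge1/n$,
$$zf'(z)=\sum_{i\ge2}\frac{z^2\rho_i}{1-z^2\rho_i}+O(n\kappa^2L^6).$$
Divide by $z$ and integrate over $[n^{-2},1]$. On $[0,n^{-2}]$, both $f(z)$ and $\sum_{i\ge2}\log(1-z^2\rho_i)$ change by $O(1/n)$, which is absorbed in the error term. ∎

## Appendix F: Proof of Proposition 9

Let $\mathbf B$ be doubly stochastic of size $m\times m$, with entries at least $w$. Choose an integer $k\ge2$ of order $\log(2m/(w\varepsilon))$ such that $2m\,3^{-k}/w\le\varepsilon/4$.

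For an absolute constant $D$, there are explicit $D$-regular multigraphs of every square order $n$ whose normalized adjacency matrix $Q_0$ has second singular value at most $1/2$. A fixed power of the Margulis graph is an example [21]. Take the smallest square $n\ge mkD^{k+1}$, which is polynomial in $m/(w\varepsilon)$. Greedily choose $mk$ vertices at pairwise distance greater than $k$. Call them *stations*, and index them by $[m]\times\mathbb Z_k$.

Let $Q$ be obtained from $Q_0$ by replacing the row of each station $(i,s)$ with the row of $(i,s+1)$. This only permutes the rows, so the singular values are unchanged. A $Q$-walk that leaves $(i,s)$ and next meets a station within $k$ steps must meet $(i,s+1)$. Therefore every $Q$-walk of positive length from $P\triangleq[m]\times\{0\}$ to $P$ has at least $k$ steps.

Let $\mathbf B\oplus\mathbf I$ act as $\mathbf B$ on $P$ and as the identity elsewhere, and put
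$$\mathbf C\triangleq(\mathbf B\oplus\mathbf I)+Q/3 .$$
Then $\frac34\mathbf C$ is doubly stochastic, and its second singular value is at most $7/8$.

Let $Y$ be the permanent of the principal submatrix of $\mathbf C$ outside $P$. It does not depend on $\mathbf B$. The diagonal entries of that submatrix are at least one, so all its principal subpermanents are at most $Y$.

In a term of $\operatorname{perm}(\mathbf C)$, follow the permutation from each element of $P$ until it returns to $P$. Each such connection is either an entry of $\mathbf B$ or a $Q$-path of length at least $k$. The paths between two given ends have total weight at most $2\cdot3^{-k}$. Hence
$$\operatorname{perm}(\mathbf B)\,Y\le\operatorname{perm}(\mathbf C)\le\operatorname{perm}(\mathbf B+2\cdot3^{-k}\mathbf J)\,Y\le\mathrm e^{\varepsilon/4}\operatorname{perm}(\mathbf B)\,Y .$$

The same construction applies to $\mathbf J/m$ in place of $\mathbf B$, because $w\le1/m$, and the permanent of $\mathbf J/m$ is known. Run the assumed algorithm with accuracy $\varepsilon/4$ on both resulting matrices $\frac34\mathbf C$. Subtracting the outputs eliminates $\log Y$ and gives $\log\operatorname{perm}(\mathbf B)$ within $\varepsilon$. ∎
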